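# $\mathcal H_2$-Optimal Model Order Reduction for Subcritical Quadratic-Bilinear Control Systems without Truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benner, Goyal and Gugercin derived necessary conditions for reducing a quadratic-bilinear (QB) system optimally in a truncated $\mathcal H_2$-norm. Their iteration, if it converges, meets these conditions approximately. We treat the untruncated norm and obtain three results. First, for every stable QB system with a finite Gramian, a best model of order at most $r$ exists. We characterize the best models by a necessary and sufficient condition in terms of low-rank subsolutions of the Gramian equation. The other two results assume that the system is *subcritical*, meaning that the Gramian equation has a strict positive definite supersolution. Every local minimizer, in a minimal realization, is then itself subcritical and is a Petrov–Galerkin projection satisfying the first-order conditions exactly. Finally, we give a fixed-step iteration that converges, from every initial model of finite norm, to a stable model of order at most $r$ satisfying these conditions exactly. The limit need not be a global minimizer. Examples show that existence and the projection property both fail for the truncated norm.

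## 1. Introduction

Many discretized nonlinear PDEs can be written, directly or after introducing auxiliary variables, as QB systems

$$
\Sigma:\quad \dot x=Ax+H(x\otimes x)+\sum_{k=1}^m N_kxu_k+Bu,\qquad y=Cx,\qquad x(0)=0, \tag{1.1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. Model order reduction seeks a system $\hat\Sigma=(\hat A,\hat H,\hat N_k,\hat B,\hat C)$ of the same form and of order $r\ll n$ with a similar output. The usual construction is a Petrov–Galerkin projection. Given $V,W\in\mathbb R^{n\times r}$ with $W^TV=I$, one sets

$$
\hat A=W^TAV,\quad \hat H=W^TH(V\otimes V),\quad \hat N_k=W^TN_kV,\quad \hat B=W^TB,\quad \hat C=CV. \tag{1.2}
$$

For linear systems, $\mathcal H_2$-optimal models exist [2] and are projections [13, 18], and IRKA [12] is the standard way to look for them. The optimality conditions and the iteration were extended to bilinear systems in [3, 11].

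Benner, Goyal and Gugercin [4] defined an $\mathcal H_2$-norm for (1.1) through its Volterra kernels. Redmann [17] recently showed that this norm bounds the output on finite intervals for sufficiently small inputs. The main theorem of [4] (Theorem 3.7; we use the arXiv numbering) gives necessary conditions for a truncation of the norm to three kernels, assuming that $\hat A$ is diagonalizable. If their algorithm TQB-IRKA converges, its limit satisfies these conditions up to residuals that are not guaranteed to be small [4, Theorem 3.9].

Jiang and Xu [14] later minimized the truncated error over a Grassmann manifold of projections. The closest work on the full norm is by Cao, Maubach, Schilders and Weiland [7]. They interpolate all kernels through nonlinear Sylvester equations, link this to necessary $\mathcal H_2$ conditions, and use a fixed-point method. We therefore do not claim the form of the first-order equations as new. For bilinear systems with quadratic outputs, conditions that presuppose unique solvability of the matrix equations are given in [9], and truncated versions in [10].

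The quadratic term causes a difficulty that bilinear systems do not have. The Gramian can be finite at a point where its equation has a singular linearization. At such a model the adjoint equations may have no solution, and the first-order conditions can then fail even at the global optimum (Example 4.3). We are not aware of earlier results for the full norm that exclude this, establish existence of an optimum, or prove convergence of an algorithm.

This paper addresses these three points. Section 2 collects algebraic facts about tree expansions. Section 3 contains the main results.

- Theorem 3.3 proves existence and characterizes global optimality whenever the Gramian of $\Sigma$ is finite.
- Theorem 3.5 shows, for subcritical $\Sigma$, that minimal local minimizers are subcritical projections satisfying the exact conditions. Neither diagonalizability nor solvability of the reduced equations is assumed.
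- Theorem 3.8 proves, for subcritical $\Sigma$, convergence from every start to a model satisfying these conditions, with an explicit bound on the stationarity residuals.

Section 4 gives examples and Section 5 concludes. The proofs apply equally to polynomial state equations of any degree.

The main device is to replace the set of stable reduced models by the unit ball of the spectral norm, which is convex and compact. Optimizing over input-normal realizations and eliminating $\hat C$ is a known technique for linear systems [15]. The additional step here is to relax to the ball and show that, for subcritical $\Sigma$, every first-order point of the relaxation yields a subcritical model.

**Notation.**

- $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, and $\preceq$ is the semidefinite order.
- $X^{\otimes d}$ is the Kronecker power, with $X^{\otimes0}=1$.
- A star denotes the conjugate transpose of a matrix or the adjoint of a linear map.
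- A system is *stable* if its state matrix is Hurwitz. The zero system has order zero.

## 2. Tree Expansions and their Properties

Consider a finite set of symbols $a$ with arities $d_a\ge0$. A *tree* is an expression $T=a(T_1,\dots,T_{d_a})$ with ordered subtrees. We write $|T|$ for its number of nodes and give a leaf height one.

A *family of order $n$* is a block row $G=[G_a]_a$ with $G_a\in\mathbb R^{n\times n^{d_a}}$. Its coefficients are

$$
v_T=G_a(v_{T_1}\otimes\cdots\otimes v_{T_{d_a}}).
$$

Together with an output matrix, this is a weighted tree automaton [5, 16]. Define

$$
\mathcal G(X)=[G_aX^{\otimes d_a}]_a,\qquad F(Z)=\sum_aG_aZ^{\otimes d_a}G_a^T,\qquad P=\sum_Tv_Tv_T^T.
$$

Then $F(XX^T)=\mathcal G(X)\mathcal G(X)^T$, and $F$ is monotone on positive semidefinite matrices. The iterate $P_K=F^K(0)$ is the part of $P$ coming from trees of height at most $K$. Hence the *Gramian* $P$ is finite if and only if $F(\Pi)\preceq\Pi$ for some $\Pi\succeq0$. In that case $P=F(P)\preceq\Pi$.

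For a second family $U=[U_a]_a$ of order $r$, we write $\hat v_T,\hat F,\hat P$ for the corresponding objects. The first lemma uses the standard minimization of tree automata.

**Lemma 2.1.** *Suppose $\sum_T\|\hat C\hat v_T\|^2<\infty$. Restricting $(U,\hat C)$ to a subspace and passing to a quotient gives a pair of order at most $r$ with the same outputs $\hat C\hat v_T$. Its Gramian is finite and positive definite, and its blocks of arity one have spectral radius less than one.*

*Proof.* Restrict to the span of the $\hat v_T$, which is invariant under the multilinear maps $U_a$.

A *context* $c$ is a tree with one hole, possibly just the hole. It defines a linear map $\Theta_c$ with $\hat v_{c[T]}=\Theta_c\hat v_T$. Put $\mathcal N=\bigcap_c\ker(\hat C\Theta_c)$. Contexts can be composed and the $\hat v_T$ span the space. Therefore $U_a$ takes a value in $\mathcal N$ whenever one of its arguments lies in $\mathcal N$. So $U$ and $\hat C$ descend to the quotient by $\mathcal N$.

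On the quotient there are finitely many contexts $c_i$ and a constant $\kappa$ such that $\|z\|^2\le\kappa\sum_i\|\hat C\Theta_{c_i}z\|^2$ for all $z$. Each map $T\mapsto c_i[T]$ is injective, so $\sum_T\|\hat v_T\|^2<\infty$. The Gramian is positive definite because the $\hat v_T$ span.

If $d_a=1$, the trees $a^j(T)$ are distinct. Thus $U_a^j\hat v_T\to0$ for every $T$, and so $U_a^j\to0$. ∎

We couple the two families through

$$
\Phi_U(X)=\mathcal G(X)U^T,\qquad X(U)=\sum_Tv_T\hat v_T^T,\qquad X_K(U)=\Phi_U^K(0).
$$

Again, $X_K(U)$ is the sum over trees of height at most $K$.

**Lemma 2.2.** *Let $P$ be finite, and let $U$ be a real or complex family with $\|U\|_2\le1$.*

*(a) We have $\hat P=\sum_T\hat v_T\hat v_T^*\preceq I$. For any set $\mathcal T$ of trees, the sum $X_{\mathcal T}=\sum_{T\in\mathcal T}v_T\hat v_T^T$ converges absolutely, and*

$$
X_{\mathcal T}X_{\mathcal T}^*\preceq\sum_{T\in\mathcal T}v_Tv_T^T .
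$$

*In particular, $X_K(U)\to X(U)$ uniformly in $U$, and $X(U)$ is a fixed point of $\Phi_U$.*

*(b) If $DD^*\preceq\Pi$, then $\Xi=\Phi_U^K(D)-X_K(U)$ satisfies $\Xi\Xi^*\preceq F^K(\Pi)-P_K$. In particular, $X(U)$ is the only fixed point of $\Phi_U$ with $XX^*\preceq P$.*

*Proof.* (a) Since $\hat F(I)=UU^*\preceq I$, we get $\hat P\preceq I$. So the infinite matrix with columns $\hat v_T$ is a contraction, which gives the inequality. Absolute convergence follows from Cauchy–Schwarz.

(b) Consider the family of order $n+r$ with blocks

$$
\begin{bmatrix}G_a[I_n\ \ 0]^{\otimes d_a}\\ \bar U_a[0\ \ I_r]^{\otimes d_a}\end{bmatrix}.
$$

Its map $F_e$, formed with conjugate transposes, acts as $F$ on the $(1,1)$ block and as $\Phi_U$ on the $(1,2)$ block. On the $(2,2)$ block it preserves the interval between $0$ and $I$. By monotonicity,

$$
F_e^K\begin{bmatrix}\Pi&D\\D^*&I\end{bmatrix}-F_e^K(0)\succeq0 .
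$$

The first block row of this difference is $[F^K(\Pi)-P_K,\ \Xi]$, and its $(2,2)$ block is at most $I$. A Schur complement gives the inequality. For uniqueness, take $\Pi=P$ and let $K\to\infty$. ∎

## 3. $\mathcal H_2$-Norm for QB Systems and Optimality Conditions

### 3.1. The $\mathcal H_2$-norm and the optimal error

List the columns of $B$, the matrices $N_k$ and the matrix $H$ as $M_a$, $a\in\mathcal A$, with arities $0$, $1$ and $2$, respectively. No proof below uses $d_a\le2$, so terms of higher degree may be added to the list.

For a stable system, each tree over $\mathcal A$ has a kernel with one time variable per node:

$$
g_T=e^{At}M_a(g_{T_1}\otimes\cdots\otimes g_{T_{d_a}}).
$$

The norm and the error are

$$
\|\Sigma\|^2=\sum_T\|Cg_T\|_{L^2}^2,\qquad \|\Sigma-\hat\Sigma\|^2=\sum_T\|Cg_T-\hat C\hat g_T\|_{L^2}^2 .
$$

Grouping the trees by $|T|$ gives [4, Definition 3.1]. The truncated norm of [4] keeps only the trees of height at most two. We call a stable model *minimal* if no stable model of lower order has the same kernels $\hat C\hat g_T$.

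Fix $\alpha>0$ and add a symbol $0$ of arity one to $\mathcal A$. The *Cayley family* of $\Sigma$ is

$$
G_0=(\alpha I+A)(\alpha I-A)^{-1},\qquad G_a=\sqrt{2\alpha}\,(\alpha I-A)^{-1}M_a\quad(a\in\mathcal A).
$$

This is a homeomorphism from stable state equations onto families whose block $G_0$ has spectral radius less than one. Its inverse is

$$
A=\alpha(G_0-I)(G_0+I)^{-1},\qquad M_a=\sqrt{2\alpha}\,(G_0+I)^{-1}G_a .
$$

**Lemma 3.1.** *Let $G$ and $U$ be the Cayley families of stable systems $\Sigma$ and $\hat\Sigma$. Then*

$$
\|\Sigma-\hat\Sigma\|^2=\sum_T\|Cv_T-\hat C\hat v_T\|^2 .
$$

*When both Gramians are finite, $P=\sum_T\int g_Tg_T^T$ and $X(U)=\sum_T\int g_T\hat g_T^T$. Moreover, for every $X\in\mathbb R^{n\times r}$,*

$$
\Phi_U(X)-X=2\alpha(\alpha I-A)^{-1}\Big(AX+X\hat A^T+\sum_{a\in\mathcal A}M_aX^{\otimes d_a}\hat M_a^T\Big)(\alpha I-\hat A)^{-T}. \tag{3.1}
$$

*Proof.* The Laguerre functions with Laplace transforms $\sqrt{2\alpha}(\alpha-z)^j/(\alpha+z)^{j+1}$, $j\ge0$, form an orthonormal basis of $L^2(0,\infty)$. The $j$th coefficient of $e^{At}M_a$ in this basis is $G_0^jG_a$.

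Every tree over $\mathcal A\cup\{0\}$ arises in exactly one way from a tree over $\mathcal A$, by inserting a chain of $j_\nu\ge0$ symbols $0$ above each node $\nu$. Its vector $v_T$ is the Laguerre coefficient of the corresponding kernel with multi-index $(j_\nu)$. Parseval's identity proves the first claims.

Equation (3.1) follows from

$$
(\alpha I+A)X(\alpha I+\hat A)^T-(\alpha I-A)X(\alpha I-\hat A)^T=2\alpha(AX+X\hat A^T). \qquad ∎
$$

By Lemma 2.1, every pair $(U,\hat C)$ of order $r$ with square-summable outputs therefore represents a stable model of order at most $r$. Also, a minimal model of finite norm has a finite Gramian $\hat P\succ0$.

Taking $\hat\Sigma=\Sigma$ in (3.1) shows that $F(Z)-Z$ is congruent to the residual of the Gramian equation,

$$
\mathcal R(Z)=AZ+ZA^T+H(Z\otimes Z)H^T+\sum_kN_kZN_k^T+BB^T.
$$

**Definition 3.2.** A system is *subcritical* if $\mathcal R(\Pi)\prec0$ for some $\Pi\succ0$.

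A subcritical system is stable and has a finite Gramian. For $H=0$, subcriticality is mean-square stability. Every stable system becomes subcritical under the rescaling $(H,N_k)\mapsto(\gamma H,\gamma N_k)$ of [4, Remark 3.3] for small $\gamma$. To see this, take $\Pi$ with $A\Pi+\Pi A^T+BB^T+I=0$.

Let $\mathbb B_r$ be the set of real families $U$ of order $r$ with $\|U\|_2\le1$, and define

$$
\varphi(U)=\|CX(U)\|_F^2,\qquad \mathcal Z_r=\{Z:\ 0\preceq Z\preceq P,\ \ \operatorname{rank}Z\le r,\ \ \mathcal R(Z)\succeq0\}.
$$

**Theorem 3.3.** *Let $\Sigma$ be stable with finite Gramian $P$, and let $r\ge1$. Then*

$$
\min_{\substack{\hat\Sigma\text{ stable}\\ \text{order}\le r}}\|\Sigma-\hat\Sigma\|^2=\min_{Z\in\mathcal Z_r}\operatorname{tr}\big(C(P-Z)C^T\big)=\|\Sigma\|^2-\max_{U\in\mathbb B_r}\varphi(U), \tag{3.2}
$$

*and all three extrema are attained. Let $\hat\Sigma$ be minimal, of finite norm and of order at most $r$, and put $X=\sum_T\int g_T\hat g_T^T$. Then $\hat\Sigma$ is globally optimal if and only if $CX=\hat C\hat P$ and $X\hat P^{-1}X^T$ attains the minimum over $\mathcal Z_r$.*

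*Proof.* We first show that

$$
\mathcal Z_r=\{X(U)X(U)^T:\ U\in\mathbb B_r\}. \tag{3.3}
$$

For $X=X(U)$, Lemma 2.2 gives $XX^T\preceq P$ and $XX^T=\mathcal G(X)U^TU\mathcal G(X)^T\preceq F(XX^T)$. So $XX^T\in\mathcal Z_r$.

Conversely, let $Z=XX^T\in\mathcal Z_r$ with $X\in\mathbb R^{n\times r}$. Then $XX^T\preceq\mathcal G(X)\mathcal G(X)^T$. By Douglas' factorization lemma [8], this inequality implies $X=\mathcal G(X)U^T$ for some contraction $U$. Lemma 2.2(b) yields $X=X(U)$. This proves (3.3), and with it the second equality in (3.2).

For $U\in\mathbb B_r$ and any $\hat C$, the bound $\hat P\preceq I$ gives

$$
\sum_T\|Cv_T-\hat C\hat v_T\|^2\le\|\Sigma\|^2-\varphi(U)+\|\hat C-CX(U)\|_F^2, \tag{3.4}
$$

with equality if $\hat P=I$. Choosing $\hat C=CX(U)$ and applying Lemma 2.1, each $Z\in\mathcal Z_r$ yields a stable model with squared error at most $\operatorname{tr}(C(P-Z)C^T)$.

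On the other hand, every model with finite error has a minimal realization, for which

$$
\|\Sigma-\hat\Sigma\|^2=\operatorname{tr}\big(C(P-Z)C^T\big)+\|(\hat C-CX\hat P^{-1})\hat P^{1/2}\|_F^2,\qquad Z=X\hat P^{-1}X^T.
$$

The matrix $Z$ does not depend on the reduced coordinates. In coordinates with $\hat P=I$, we have $UU^T=\hat F(I)=I$, so $Z\in\mathcal Z_r$ by (3.3). Since $\mathcal Z_r$ is compact, all assertions follow. ∎

The middle problem in (3.2) contains no reduced Hessian and no stability constraint. For linear systems, low-rank matrices with a semidefinite Lyapunov residual appear in the optimal projection equations [13] and in pseudo-optimal reduction [19].

### 3.2. Optimality conditions based on the full $\mathcal H_2$-norm

By (3.1), the matrix $X$ solves

$$
AX+X\hat A^T+H(X\otimes X)\hat H^T+\sum_kN_kX\hat N_k^T+B\hat B^T=0 .
$$

Let $\mathcal S$ be the derivative of the left-hand side at this solution. The adjoint equation is

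$$
\mathcal S^*(Y)+C^T\hat C=0. \tag{3.5}
$$

For symmetric Hessians, with mode-2 matricizations $\mathcal H^{(2)}$ and $\hat{\mathcal H}^{(2)}$, it reads

$$
A^TY+Y\hat A+2\mathcal H^{(2)}(X\otimes Y)(\hat{\mathcal H}^{(2)})^T+\sum_kN_k^TY\hat N_k+C^T\hat C=0 .
$$

Replacing $(\Sigma,X)$ by $(\hat\Sigma,\hat P)$ in (3.5) gives an equation for a matrix $\hat Q$.

**Definition 3.4.** A model $\hat\Sigma$ is *stationary* if it is subcritical, the equations for $Y$ and $\hat Q$ are uniquely solvable, $\hat P\succ0$, $\hat Q\succ0$, and

$$
\begin{aligned}
CX&=\hat C\hat P,&Y^TB&=\hat Q\hat B,\\
Y^TX&=\hat Q\hat P,&Y^TAX&=\hat Q\hat A\hat P,\\
Y^TN_kX&=\hat Q\hat N_k\hat P,&Y^TH(X\otimes X)&=\hat Q\hat H(\hat P\otimes\hat P).
\end{aligned} \tag{3.6}
$$

The zero system counts as stationary.

For a general list, the conditions on $B$, $N_k$ and $H$ become $Y^TM_aX^{\otimes d_a}=\hat Q\hat M_a\hat P^{\otimes d_a}$. The definition is invariant under changes of the reduced coordinates. By (3.6), a stationary model is the projection (1.2) with

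$$
V=X\hat P^{-1},\qquad W=Y\hat Q^{-1},
$$

and it satisfies $\|\Sigma-\hat\Sigma\|^2=\|\Sigma\|^2-\|\hat\Sigma\|^2$.

**Theorem 3.5.** *Let $\Sigma$ be subcritical. Let $\hat\Sigma$ be a minimal model with finite error that locally minimizes $\|\Sigma-\hat\Sigma\|$ among stable models of the same order. Neighborhoods may be taken either in the matrix entries or in the $\mathcal H_2$-distance. Then $\hat\Sigma$ is stationary. In particular, the optimum in (3.2) is attained by a subcritical Petrov–Galerkin projection of order at most $r$.*

*Proof.* See Appendix B. ∎

**Remark 3.6.** Suppose $\hat A=R\Lambda R^{-1}$, and multiply $H,N_k,\hat H,\hat N_k$ by $\gamma$. The matrices $V_1,V_2$ of [4] are the coefficients of $\gamma^0$ and $\gamma^2$ in the expansion of $XR^{-T}$. Likewise, $W_1,W_2$ are those of $YR$. Thus the conditions of [4, Theorem 3.7] arise from the leading terms of (3.6).

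**Remark 3.7.** We have not required $\hat H$ to be symmetric. Symmetrizing $\hat H$ replaces $\hat C\hat v_T$ by its mean over all trees obtained from $T$ by exchanging children, as induction on $T$ shows. This is an orthogonal projection in $\ell^2$, and it fixes $(Cv_T)_T$ if $H$ is symmetric. In that case, local and global minimizers among symmetric models are also minimizers among all models. Theorems 3.3 and 3.5 therefore hold for the symmetric class too.

### 3.3. A convergent iteration

Let $\Sigma$ be subcritical with $C\ne0$. Since $F(\Pi)\prec\Pi$, we can fix $s>1$ with $s^2F(\Pi)\preceq\Pi$. Put

$$
\mu=\operatorname{tr}(C\Pi C^T),\qquad \ell=\frac{2\mu}{(s-1)^2},\qquad \varphi_K(U)=\|CX_K(U)\|_F^2 .
$$

Algorithm 3.1 is projected gradient ascent for $\varphi$ on $\mathbb B_r$. Each step needs only finitely many sweeps.

> **Algorithm 3.1.** Choose $U^{(0)}\in\mathbb B_r$ and an integer $K_0\ge1$. For $k=0,1,\dots$, put $U=U^{(k)}$ and $K=K_0+k$, and do the following.
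>
> 1. Set $X_0=0$ and $X_j=\mathcal G(X_{j-1})U^T$ for $j=1,\dots,K$. Set $\hat C^{(k)}=CX_K$.
> 2. Set $Y_K=C^T\hat C^{(k)}$ and $Y_j=\mathcal K_j^*(Y_{j+1})$ for $j=K-1,\dots,1$, where $\mathcal K_j$ is the derivative of $\Phi_U$ at $X_j$.
> 3. Form $D^{(k)}=\nabla\varphi_K(U)=2\sum_{j=1}^KY_j^T\mathcal G(X_{j-1})$.
> 4. Obtain $U^{(k+1)}$ from $U+D^{(k)}/\ell$ by replacing every singular value larger than one by one.

We also allow $K_0=\infty$, meaning that $X(U)$ and $\nabla\varphi(U)$ are used exactly. Define

$$
\mathcal E_0=\|\Sigma\|^2-\varphi(U^{(0)}),\qquad \delta=4\mu s^{1-K_0}\frac{\sqrt s+1}{\sqrt s-1},
$$

so that $\delta=0$ for $K_0=\infty$.

Any stable model $\hat\Sigma_{\rm init}$ of finite norm and order at most $r$ can serve as the start. Take a minimal realization with $\hat P=I$ and pad its Cayley family with zeros. Then $\mathcal E_0\le\|\Sigma-\hat\Sigma_{\rm init}\|^2$ by the equality case of (3.4).

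**Theorem 3.8.** *Let $\Sigma$ be subcritical with $C\neq0$. For every $U^{(0)}\in\mathbb B_r$ and every $K_0$, the following hold.*

*(a) Each pair $(U^{(k)},\hat C^{(k)})$ represents a stable model $\hat\Sigma_k$ of finite norm and order at most $r$.*

*(b) The sequence $U^{(k)}$ converges. The models $\hat\Sigma_k$ converge in the $\mathcal H_2$-norm to a stationary model $\hat\Sigma_\infty$ of order at most $r$, and*

$$
\|\Sigma-\hat\Sigma_\infty\|^2\le\mathcal E_0+\delta .
$$

*(c) Let $\rho_k$ be the Frobenius distance from $\nabla\varphi(U^{(k)})$ to the normal cone of $\mathbb B_r$ at $U^{(k)}$. Then*

$$
\sum_{k\ge1}\rho_k^2\le33\,\ell\,(\mathcal E_0+\delta).
$$

*Proof.* See Appendix C. ∎

Thus $\rho_k\le\varepsilon$ occurs within $\lceil33\ell(\mathcal E_0+\delta)/\varepsilon^2\rceil$ steps. This count has no explicit dependence on $n$ or $r$. The limit has order exactly $r$ whenever $\mathcal E_0+\delta$ is below the optimal squared error for order $r-1$.

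### 3.4. Computational issues

One factorization of $\alpha I-A$ serves the whole iteration. A forward or backward sweep needs $r$ solves with this factorization, together with Hessian contractions of the kind treated in [4, Section 3.4]. Step 4 is a singular value decomposition of a matrix with $r$ rows whose size does not depend on $n$. No reduced Gramian, line search or stability test is needed inside the loop.

For stiff or nearly critical systems, $s$ is close to one, and the guaranteed step $1/\ell$ is then small. We have not carried out numerical experiments.

## 4. Examples

### 4.1. The truncated problem need not have a solution

**Example 4.1.** Consider

$$
\dot x_1=-x_1+u,\qquad \dot x_2=-x_2+x_1^2,\qquad y=x_2 .
$$

This system is subcritical with $\Pi=I$, and $P=\operatorname{diag}(1/2,1/8)$. Its only nonzero output kernel is $e^{-t_1-t_2-t_3}$.

The scalar models $\dot\xi=-\xi+\varepsilon^{-1}\xi^2+u$, $\hat y=\varepsilon\xi$ have squared truncated error $\varepsilon^2/2$. The infimum zero is not attained at order one, because $\hat C\hat B=0$ forces $\hat C\hat H\hat B^2=0$. Moreover, for $0<\varepsilon<1$ the Gramian equation of these models has no real solution, so their full error is infinite.

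Theorem 3.3 solves the full problem. For $Z=zz^T$ with $z_1\neq0$, the constraint $\mathcal R(Z)\succeq0$ reads

$$
z_2^2\le z_1^4\left(\tfrac12-z_1^2\right),
$$

while $z_1=0$ forces $z_2=0$. The maximum of $z_2^2$ is $1/54$, attained at $z_1^2=1/3$, where $Z\preceq P$ holds. The optimal squared error for $r=1$ is therefore $1/8-1/54=23/216$. It is attained by

$$
\dot\xi=-\xi+\tfrac{2\sqrt2}{3}\xi^2+u,\qquad \hat y=\tfrac{\sqrt2}{9}\xi .
$$

### 4.2. The truncated optimum need not be a projection

**Example 4.2.** Let $A=\operatorname{diag}(-1,-2)$, $B=C^T=(1,1)^T$, $H=0$ and $N_1=\nu I$, with $0<\nu^2<2$. Put $h(\sigma)=(\sigma+1)^{-1}+(\sigma+2)^{-1}$.

For a scalar model with $\hat A=-\sigma<0$, $\kappa=\hat C\hat B\neq0$ and $\hat H=0$, the squared truncated error is

$$
\text{const}-2\kappa h+\frac{\kappa^2}{2\sigma}+2\nu\kappa\hat Nh'+\frac{\kappa^2\hat N^2}{4\sigma^2}.
$$

Its derivatives vanish exactly when

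$$
\kappa=2\sigma h,\qquad \kappa\hat N=-4\sigma^2\nu h',\qquad \frac{d}{d\sigma}\big(2\sigma h^2+4\sigma^2\nu^2h'^2\big)=0 .
$$

The function in parentheses is positive and tends to zero as $\sigma\to0$ or $\sigma\to\infty$. Hence a truncated optimum exists, and it has $\kappa\ne0$.

Every projection has $\hat H=0$ and $\hat N=\nu$. The first two equations then give $h+2\sigma h'=0$, and the third gives $h'+\sigma h''=0$. Set $m_j=\sum_{i=1}^2(\sigma/(\sigma+i))^j$. The two identities say that $m_1=2m_2$ and $m_2=2m_3$. This implies $m_2^2=m_1m_3$, contradicting the strict Cauchy–Schwarz inequality.

So no stable projection of order one with $\hat C\hat B\ne0$ satisfies the truncated first-order conditions. The residuals in [4, Theorem 3.9] therefore cannot in general be removed by a better choice of bases.

### 4.3. Subcriticality cannot be dropped

**Example 4.3.** Consider

$$
\dot x_1=-x_1+x_1^2+u_1,\qquad \dot x_2=-x_2+u_2,\qquad y=x .
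$$

The Gramian $P=\operatorname{diag}(1,1/2)$ is finite. The matrix with columns $Cv_T$ has two orthogonal rows, of squared norms $1$ and $1/2$. The corresponding matrix of any scalar model has rank at most one.

By the Eckart–Young theorem, the first subsystem is the unique optimal model of order one, up to coordinates. It is not subcritical, since its residual is $(\Pi-1)^2$. Here $X=(1,0)^T$, and the first row of (3.5) is $-2Y_1+2Y_1+1=0$, which has no solution. Theorem 3.5 is therefore false if one only assumes a finite Gramian.

## 5. Conclusions

For stable QB systems with a finite Gramian, optimal reduced models in the full $\mathcal H_2$-norm exist and are characterized by low-rank subsolutions of the Gramian equation. For subcritical systems, minimal local minimizers are subcritical projections that satisfy the first-order conditions exactly. Algorithm 3.1 converges to a model satisfying these conditions from every start in $\mathbb B_r$.

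The limit may have order below $r$, and we do not prove that it is a local or global minimizer. Larger admissible step sizes and a numerical comparison with TQB-IRKA are left for future work.

## Appendix A. Important properties of the relaxed problem

Throughout the appendices, $\Sigma$ is subcritical and $\Pi,s,\mu,\ell$ are as in Section 3.3.

**Lemma A.1.** *The function $\varphi$ is analytic near $\mathbb B_r$, and its gradient is $\ell$-Lipschitz on $\mathbb B_r$. For $U\in\mathbb B_r$,*

$$
\|\nabla\varphi(U)-\nabla\varphi_K(U)\|_F\le\frac{2\mu s^{-K/2}}{\sqrt s-1}. \tag{A.1}
$$

*The derivative $\mathcal K$ of $\Phi_U$ at $X=X(U)$ has spectral radius less than one, and*

$$
\nabla\varphi(U)=2Y_d^T\mathcal G(X),\qquad\text{where}\quad Y_d=C^TCX+\mathcal K^*(Y_d). \tag{A.2}
$$

*Proof.* The family $sG$ has coefficients $s^{|T|}v_T$, and its Gramian is at most $\Pi$. Apply Lemma 2.2(a) to $sG$ and $U/s$. It shows that $X(U)$ is holomorphic on the complex ball $\|U\|_2<s$, where $XX^*\preceq\Pi$ and $X_KX_K^*\preceq\Pi$. Hence the holomorphic extension $\varphi=\operatorname{tr}(CXX^TC^T)$ is bounded by $\mu$.

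For $U\in\mathbb B_r$ and $\|D\|_F\le1$, apply Cauchy's estimate to $z\mapsto\varphi(U+zD)$ on $|z|<s-1$. It bounds the second derivative at zero by $\ell$. Since $\mathbb B_r$ is convex, the Lipschitz bound follows.

For $\|U\|_2\le\sqrt s$, Lemma 2.2(a) applied to $\sqrt s\,G$ and $U/\sqrt s$ gives

$$
(X-X_K)(X-X_K)^*\preceq\sum_{|T|>K}s^{|T|}v_Tv_T^T\preceq s^{-K}\Pi .
$$

Thus $|\varphi-\varphi_K|\le2\mu s^{-K/2}$ on this ball, and Cauchy's estimate gives (A.1).

Next, $P\preceq F(\Pi)\prec\Pi$, so $F(\Pi)-P\preceq\theta(\Pi-P)$ for some $0\le\theta<1$. The polynomial $t\mapsto F(P+t(\Pi-P))-P$ has semidefinite coefficients and no constant term. It is therefore at most $t\theta(\Pi-P)$ for $0\le t\le1$. Consequently,

$$
P\preceq F^K(\Pi)\preceq P+\theta^K(\Pi-P).
$$

By Lemma 2.2(b), the maps $\Phi_U^K$ converge uniformly to the constant $X$ on $\{D:DD^*\preceq\Pi\}$. This set is a complex neighborhood of $X$, because $XX^T\preceq P\prec\Pi$. Hence their derivatives at $X$, which are $\mathcal K^K$, tend to zero.

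Finally, differentiating $X=\mathcal G(X)U^T$ gives $(I-\mathcal K)\,dX=\mathcal G(X)\,dU^T$. Pairing with $Y_d$ proves (A.2). ∎

**Lemma A.2.** *Suppose that $\nabla\varphi(U)$ lies in the normal cone of $\mathbb B_r$ at $U$. Put $X=X(U)$ and $\hat C=CX$. Then $(U,\hat C)$ has the same outputs as a stationary model of order $r'\le r$ and squared norm $\varphi(U)$. If $r'=r$, the pair $(U,\hat C)$ is itself the Cayley form of a stationary model.*

*Proof.* **Step 1: a semidefinite multiplier.** Write $Y_d^T\mathcal G(X)=\sum_i\gamma_ia_ib_i^T$ as a singular value decomposition with all $\gamma_i>0$. The hypothesis says that $U$ maximizes the inner product with this matrix over $\mathbb B_r$. Hence $\sum_i\gamma_ia_i^TUb_i=\sum_i\gamma_i$, which forces $Ub_i=a_i$ and $U^Ta_i=b_i$. With $\Omega=\sum_i\gamma_ia_ia_i^T\succeq0$, we obtain

$$
Y_d^T\mathcal G(X)=\Omega U,\qquad \Omega UU^T=\Omega,\qquad Y_d^TX=\Omega. \tag{A.3}
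$$

The last identity follows from the first two and $X=\mathcal G(X)U^T$.

Let $\Delta(D)=\operatorname{diag}_a(D^{\otimes d_a})$, so that $\mathcal G(XD)=\mathcal G(X)\Delta(D)$. Let $\partial\Delta[D]$ be the derivative of $\Delta$ at $I$ in the direction $D$. The derivative of $\hat F$ at $I$ is

$$
\mathcal L(D)=U\,\partial\Delta[D]\,U^T=\sum_a\sum_{j=1}^{d_a}U_a\big(I^{\otimes(j-1)}\otimes D\otimes I^{\otimes(d_a-j)}\big)U_a^T ,
$$

which is a completely positive map. We also have $\mathcal K(XD)=\mathcal G(X)\,\partial\Delta[D]\,U^T$. Pairing the equation for $Y_d$ with $XD$ and using (A.3) gives

$$
\Omega=\hat C^T\hat C+\mathcal L^*(\Omega). \tag{A.4}
$$

Since $\Omega\succeq0$, the series $Q_d=\sum_{j\ge0}(\mathcal L^*)^j(\hat C^T\hat C)$ converges. It satisfies $Q_d\preceq\Omega$ and also solves (A.4). If $Q_d=0$, then $\hat C=0$ and we obtain the zero system. Assume from now on that $Q_d\ne0$.

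**Step 2: removing the kernel of $Q_d$.** Let the columns of $J\in\mathbb R^{r\times r'}$ be an orthonormal basis of the range of $Q_d$. For $z\in\ker Q_d$, the equation for $Q_d$ gives

$$
0=\|\hat Cz\|^2+\sum_{a,j}\big\|Q_d^{1/2}U_a\big(I^{\otimes(j-1)}\otimes z\otimes I^{\otimes(d_a-j)}\big)\big\|_F^2 .
$$

Put $\tilde U=J^TU\Delta(J)\in\mathbb B_{r'}$ and $\tilde C=\hat CJ$. All terms in the last sum vanish, so

$$
\hat C=\tilde CJ^T,\qquad J^TU=\tilde U\Delta(J^T).
$$

By induction, the coefficients of $\tilde U$ are $J^T\hat v_T$. Thus the outputs are unchanged, $\tilde X=X(\tilde U)=XJ$, $\tilde C=C\tilde X$, and $\varphi(\tilde U)=\varphi(U)$.

We use tildes for the other objects attached to $\tilde U$. The identity $\Phi_U(D)J=\Phi_{\tilde U}(DJ)$ gives $\mathcal K(D)J=\tilde{\mathcal K}(DJ)$. Hence $\tilde Y_dJ^T$ solves the equation for $Y_d$, and $Y_d=\tilde Y_dJ^T$ by uniqueness.

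The symmetric matrix $\Omega=Y_d^TX$ therefore equals $J\tilde\Omega J^T$, where $\tilde\Omega\succeq J^TQ_dJ\succ0$. Compressing (A.3) gives

$$
\tilde Y_d^T\mathcal G(\tilde X)=\tilde\Omega\tilde U,\qquad \tilde U\tilde U^T=I,\qquad \tilde Y_d^T\tilde X=\tilde\Omega .
$$

Finally, $J^T\mathcal L(D)J=\tilde{\mathcal L}(J^TDJ)$. So (A.4) and the series for $Q_d$ hold in compressed form too. Dropping the tildes, we may assume that $Q_d\succ0$ and $UU^T=I$.

**Step 3: subcriticality.** The matrices $(\mathcal L^*)^j(Q_d)$ are the tails of a convergent series, so they tend to zero. Since $Q_d\succ0$, also $(\mathcal L^*)^j(I)\to0$. A completely positive map attains its norm at $I$, so $\mathcal L$ has spectral radius less than one. In particular, $\Omega=Q_d$.

We have $\hat F(I)=I$ and $0\preceq\hat P\preceq I$. Telescoping the Kronecker powers gives

$$
0\preceq I-\hat P=\hat F(I)-\hat F(\hat P)\preceq\mathcal L(I-\hat P).
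$$

Iterating this inequality shows that $\hat P=I$. The squared norm of the model is thus $\|\hat C\|_F^2=\varphi(U)$.

Let $D=\sum_{j\ge0}\mathcal L^j(I)\succ0$. For small $\varepsilon>0$,

$$
\hat F(I+\varepsilon D)=I+\varepsilon(D-I)+O(\varepsilon^2)\prec I+\varepsilon D .
$$

Hence the block $U_0$ has spectral radius less than one, and $U$ is the Cayley family of a subcritical system.

**Step 4: return to continuous time.** Differentiating (3.1) shows that the equations for $Y$ and $\hat Q$ have the unique solutions

$$
Y=2\alpha(\alpha I-A)^{-T}Y_d(\alpha I-\hat A)^{-1},\qquad \hat Q=2\alpha(\alpha I-\hat A)^{-T}Q_d(\alpha I-\hat A)^{-1}\succ0 .
$$

Insert these into $Y_d^T\mathcal G(X)=Q_dU$ and $Y_d^TX=Q_d$, and cancel $(\alpha I-\hat A)^T$ on the left. This yields

$$
Y^TM_aX^{\otimes d_a}=\hat Q\hat M_a\quad(a\in\mathcal A),\qquad Y^T(\alpha I\pm A)X=\hat Q(\alpha I\pm\hat A).
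$$

Together with $CX=\hat C$ and $\hat P=I$, these are the conditions (3.6). If $r'=r$, the matrix $J$ is only an orthogonal change of coordinates. ∎

## Appendix B. Proof of Theorem 3.5

Let $r\ge1$ be the order of $\hat\Sigma$. By minimality, its Gramian is finite and positive definite, so we may choose coordinates with $\hat P=I$. Denote its Cayley form by $(U_\star,\hat C_\star)$. Then $U_\star U_\star^T=I$, so $U_\star\in\mathbb B_r$.

Let $(U,\hat C)\to(U_\star,\hat C_\star)$ with $U\in\mathbb B_r$. These pairs are eventually Cayley forms of stable models whose entries converge to those of $\hat\Sigma$. Their outputs converge tree by tree. Their squared norms are at most $\|\hat C\|_F^2$, which tends to $\|\hat C_\star\|_F^2=\|\hat\Sigma\|^2$. Weak convergence together with this bound implies convergence in $\ell^2$. So the models converge in both senses allowed in the theorem.

The right-hand side of (3.4) bounds the squared error from above, with equality at $(U_\star,\hat C_\star)$. It therefore has a local minimum there over $\mathbb B_r\times\mathbb R^{p\times r}$. Varying $\hat C$ gives $\hat C_\star=CX(U_\star)$. Taking $\hat C=CX(U)$ then shows that $U_\star$ locally maximizes $\varphi$ on the convex set $\mathbb B_r$.

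Lemma A.2 now applies, and minimality forces $r'=r$. Thus $\hat\Sigma$ is stationary. The last assertion of the theorem follows by applying this to a minimal realization of the optimum from Theorem 3.3. ∎

## Appendix C. Proof of Theorem 3.8

Part (a) follows from Lemmas 2.1, 2.2(a) and 3.1.

For (b) and (c), put

$$
d_k=U^{(k+1)}-U^{(k)},\qquad e_k=\|D^{(k)}-\nabla\varphi(U^{(k)})\|_F,\qquad \omega=s^{-1/2},\qquad t_k=\sqrt\delta\,\omega^k .
$$

By (A.1) and the definition of $\delta$,

$$
e_k^2\le\tfrac12\,\ell\,(1-\omega^2)\,t_k^2. \tag{C.1}
$$

Step 4 of the algorithm is the Euclidean projection onto $\mathbb B_r$. Hence $D^{(k)}-\ell d_k$ lies in the normal cone at $U^{(k+1)}$, and $\langle D^{(k)},d_k\rangle\ge\ell\|d_k\|_F^2$. The Lipschitz bound of Lemma A.1 gives

$$
\varphi(U^{(k+1)})-\varphi(U^{(k)})\ge\frac\ell2\|d_k\|_F^2-e_k\|d_k\|_F\ge\frac\ell4\|d_k\|_F^2-\frac{e_k^2}{\ell}
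$$

and

$$
\rho_{k+1}\le2\ell\|d_k\|_F+e_k. \tag{C.2}
$$

Define $\psi(U,t)=t^2-\varphi(U)$ for $U\in\mathbb B_r$, and $\psi=+\infty$ otherwise. For $z_k=(U^{(k)},t_k)$, the bound (C.1) yields

$$
\psi(z_k)-\psi(z_{k+1})\ge\frac\ell4\|d_k\|_F^2+\frac{1-\omega^2}{2}t_k^2. \tag{C.3}
$$

Since $t_k-t_{k+1}=(1-\omega)t_k$, inequalities (C.1)–(C.3) provide constants $c_1,c_2>0$ such that

$$
\psi(z_{k+1})+c_1\|z_{k+1}-z_k\|^2\le\psi(z_k),\qquad \operatorname{dist}\big(0,\partial\psi(z_{k+1})\big)\le c_2\|z_{k+1}-z_k\|. \tag{C.4}
$$

Here $\partial\psi$ is the limiting subdifferential. We use two published results.

- A subanalytic function with closed domain, continuous on that domain, has the Kurdyka–Łojasiewicz property [6, Theorem 3.1].
- Let $\psi$ be proper and lower semicontinuous and have this property. Suppose a sequence satisfies (C.4) and has a subsequence with $z_{k_j}\to\bar z$ and $\psi(z_{k_j})\to\psi(\bar z)$. Then the whole sequence converges to $\bar z$, and $0\in\partial\psi(\bar z)$ [1, Theorem 2.9].

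Both apply, because $\mathbb B_r$ is compact and semialgebraic, $\varphi$ is analytic near it, and $t_k\to0$. Hence $U^{(k)}\to U^{(\infty)}$, and $\nabla\varphi(U^{(\infty)})$ lies in the normal cone at $U^{(\infty)}$.

Lemma A.2 provides a stationary model $\hat\Sigma_\infty$ with $\|\hat\Sigma_\infty\|^2=\varphi(U^{(\infty)})$. By (C.3), $\varphi(U^{(\infty)})\ge\varphi(U^{(0)})-\delta$. Therefore

$$
\|\Sigma-\hat\Sigma_\infty\|^2=\|\Sigma\|^2-\varphi(U^{(\infty)})\le\mathcal E_0+\delta .
$$

By Lemma 2.2(a), $\hat C^{(k)}\to CX(U^{(\infty)})$. So the outputs of $\hat\Sigma_k$ converge tree by tree to those of $\hat\Sigma_\infty$. Moreover,

$$
\|\hat\Sigma_k\|^2\le\|\hat C^{(k)}\|_F^2\to\|\hat\Sigma_\infty\|^2 .
$$

As in Appendix B, this gives convergence in norm and proves (b).

Summing (C.3) and using $\varphi\le\|\Sigma\|^2$ on $\mathbb B_r$ gives $\sum_k\|d_k\|_F^2\le4(\mathcal E_0+\delta)/\ell$. By (C.1), $\sum_ke_k^2\le\ell\delta/2$. Then (C.2) yields

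$$
\sum_{k\ge1}\rho_k^2\le8\ell^2\sum_k\|d_k\|_F^2+2\sum_ke_k^2\le33\,\ell\,(\mathcal E_0+\delta),
$$

which is (c). ∎
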